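# Exact asymptotics of optimal cooling schedules for simulated annealing on a finite set

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** — We solve, to leading order in the horizon $N$, the problem of the best monotone cooling schedule on a fixed finite state space. The setting covers every Metropolis landscape with a trap, and a class of non-reversible dynamics, started from a law of full support. The least probability of missing the ground states is equivalent to $\kappa^{1+\alpha}N^{-\alpha}$. The constant is explicit when the ground state is unique. In general it is the minimum of an explicit function over the reachable laws on the ground states. Given its limit law, every asymptotically optimal sequence of schedules follows one explicit curve outside $o(N)$ steps. That limit law can be far from uniform. When the unit of energy is known only within a factor $e^{\ell}$, with $\ell\to\infty$ and $\ell=N^{o(1)}$, a single geometric schedule is asymptotically minimax, constant included, for each of these landscapes.

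*Key words:* simulated annealing, optimal cooling schedules, non-stationary Markov chains.

## INTRODUCTION

Simulated annealing looks for the minima of an energy $U$ by running a Markov chain while its inverse temperature increases. A user who can afford $N$ steps has to choose $\beta_1\le\dots\le\beta_N$. Let $M(N)$ be the least probability, over these choices, of ending outside the ground states. We ask how large $M(N)$ is, which schedules achieve it, and what should be done when the scale of $U$ is unknown.

Geman and Geman [10] proved that logarithmic cooling converges. Hajek [11] found the exact condition $\sum e^{-\beta_nd}=\infty$. Catoni [3] showed that equidistribution on the ground states is governed by a second constant $d'\ge d$, and built sharp exit estimates in order to study optimal schedules. In [4] he compared these with a logarithmic law far from the horizon, assuming one ground state and one deepest trap.

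In [5] Catoni proved that $M(N)$ is of order $N^{-1/D}$, where $D$ is the difficulty of the landscape. He also showed that geometric schedules, used in practice since [14], can reach this exponent. Trouvé [16] extended the exponent to non-reversible chains. Cot and Catoni [7] gave schedules which do not depend on the landscape and lose a power of $\ln N$; see [9] for a recent application. In physics, Huse and Fisher [13] derived the exponent for a single trap, and Hoffmann and Salamon [12] and Christoph and Hoffmann [6] studied optimal schedules for small models.

An order of magnitude does not identify the schedule, since one may waste half of the steps without changing it. To our knowledge, neither an equivalent of $M(N)$ nor the optimal curve was known for general landscapes. Put $\alpha=1/D$. Our answers are the following.

1. $N^\alpha M(N)$ converges (theorem 3.1). If $d=d'$, in particular if the ground state is unique, the limit is
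$$\Big(\sum_k\int_0^\infty K_k(s)^{1/(1+\alpha)}\,ds\Big)^{1+\alpha}.$$
The functions $K_k$ describe the relaxation of the most difficult traps at constant temperature.

2. An optimal run has one stage for each depth of these traps. We find the length of each stage and the inverse temperature within it, up to $o(1)$. Given failure, the time of the last visit to a ground state is asymptotically uniform over the run (theorem 3.2).

3. If $d'>d$, speed and equidistribution can conflict. Requiring equidistribution can multiply the failure probability by an arbitrarily large factor (section 3.2).

4. Suppose the unit of energy is known within a factor $e^\ell$, where $\ell\to\infty$ and $\ell=N^{o(1)}$. The minimax failure probability is equivalent to $c_*(\ell\ln N/N)^\alpha$, with $c_*$ explicit. Geometric cooling attains it, and every sequence attaining it is geometric on the scale $\ell$ (theorem 3.3).

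*Remarks:*

- Schedules are deterministic and monotone, and the landscape is fixed as $N\to\infty$.
- No non-degeneracy of the landscape is assumed.

These answers follow from one estimate, theorem 2.6: the failure probability is asymptotically governed by a convex functional of the time spent at each temperature. As in [8] and [3], we cut the trajectory at its last visit to a ground state. An exact summation by parts then replaces the rare excursions by survival probabilities of order one. These are computed with constant-temperature test functions, which have bounded variation in $\beta$. Anily and Federgruen [2] used the same property for invariant measures. Section 4 proves the exit estimates we need. They are relatives of those in [3], [5], [15] and [16].

## 1. THE MODEL

### 1.1. Annealing families and schedules

DEFINITION 1.1. — *Let $\mathcal E$ be the class of quotients of finite real sums $\sum c_ke^{a_k\beta}$ whose denominator has no zero on $[0,\infty)$. An annealing family on a finite set $E$ is a family $(p_\beta)_{\beta\ge0}$ of irreducible Markov matrices with entries in $\mathcal E$, such that the recurrent classes of $p_\infty=\lim p_\beta$ are aperiodic.*

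The main example is $p_\beta(i,j)=q(i,j)e^{-\beta V(i,j)}$ for $i\ne j$, with $q$ an irreducible Markov matrix, $V\ge0$ and $p_\infty$ reducible. Each recurrent class of $p_\infty$ then contains a state where some move is refused, so it is aperiodic. The Metropolis algorithm of [3] is the case where $q$ is symmetric and $V(i,j)=(U_j-U_i)^+$. The elementary properties of $\mathcal E$ are collected in lemma 6.1 and used freely.

DEFINITION 1.2. — *A schedule of length $N$ is a sequence $0\le\beta_1\le\dots\le\beta_N<\infty$. The associated chain $X$ makes its $n$-th step with $p_{\beta_n}$. Its law at time $n$ is $\mu_n$, where $\mu_0$ is a fixed law of full support. We put*
$$n(b)=\#\{n:\beta_n\le b\},\qquad \Sigma_h(b)=\sum_{n:\,\beta_n>b}e^{-\beta_nh}.$$

We write $P_i$ for this chain started at $i$, and $P_i^\beta$ for the chain at constant $\beta$. We put $\tau_B=\inf\{n\ge0:X_n\in B\}$, and $\tau_i^+$ is the return time to $i$. Measures are rows, functions are columns, and $\|\cdot\|$ is the $\ell^1$ norm. The positive constants $c,C,\eta$ never depend on the schedule.

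### 1.2. Energy and depths

DEFINITION 1.3. — *Let $\pi_\beta$ be the invariant law of $p_\beta$, and $\pi_\infty$ its limit. The energy $U_i$ and the altitude $a(i,j)$ of a possible step are defined, as $\beta\to\infty$, by*
$$\pi_\beta(i)\asymp e^{-\beta U_i},\qquad \pi_\beta(i)p_\beta(i,j)\asymp e^{-\beta a(i,j)}.$$
*For $i\notin B$, let $a(i,B)$ be the minimum, over paths from $i$ to $B$, of the largest altitude of a step. The ground states form the set $F=\{U=0\}$. The depth of $i\notin F$ is $H_i=a(i,F)-U_i\ge0$.*

For the Metropolis algorithm, $U$ is the given energy with minimum $0$, and $H_i$ is the height to be climbed from $i$ to reach $F$. **We assume throughout that there is a trap, that is, that some $H_i$ is positive.** We put
$$d=\max_{i\notin F}H_i,\qquad d'=\max\Big(d,\max_{f\ne f'\in F}a(f,\{f'\})\Big),\qquad \alpha=\min_{i\notin F}\frac{U_i}{H_i}.$$
In [3], $d$ and $d'$ are called $H''(E)$ and $H'(E)$.

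DEFINITION 1.4. — *A state $i\notin F$ is critical if $U_i=\alpha H_i$. The depths of the critical states are $h_1>\dots>h_r$, and $B_k$ is the set of critical states of depth $h_k$.*

By the definition of $\alpha$,
$$j\notin F\cup B_k\ \Longrightarrow\ H_j<h_k\ \text{ or }\ U_j>\alpha h_k.\tag{1}$$

We write $\tau=\tau_F$. The failure probability of a schedule is $Q=P(X_N\notin F)$, and $M(N)$ is its infimum over schedules of length $N$.

## 2. STUDY OF THE FAILURE PROBABILITY

The statements of this section are proved in sections 4 and 5.

### 2.1. Relaxation of the critical traps

For $i,j\notin F$, let $\Gamma_\beta(i,j)$ be the mean number of visits to $j$ before $\tau$ under $P_i^\beta$.

PROPOSITION 2.1. — *Let $i$ be critical or of depth $d$. Under $P_i^\beta$, $e^{-\beta H_i}\tau$ converges in law to a variable $\sigma_i$. The function $R_i(s)=P(\sigma_i>s)$ is positive, equals $1$ at $0$, and is a finite sum of terms $cs^ne^{-\omega s}$ with $\operatorname{Re}\omega>0$. As $\beta_1\to\infty$, uniformly in the schedule and its length,*
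$$P_i(\tau>N)=R_i\Big(\sum_{n\le N}e^{-\beta_nH_i}\Big)+o(1).\tag{2}$$
*On $B_k\times B_k$ the matrix $e^{-\beta h_k}\Gamma_\beta$ has a limit $\bar\Gamma_k$, and for $i\in B_k$ and small $z>0$,*
$$Ee^{-z\sigma_i}=\big((I+z\bar\Gamma_k)^{-1}\mathbf 1\big)_i.\tag{3}$$

Let $\nu$ be a law on $F$ charging every point. Let $\gamma_\beta=\gamma^\nu_\beta$ be the measure, null on $F$, which solves
$$\gamma_\beta=(\nu+\gamma_\beta)p_\beta\quad\text{on }E\setminus F.\tag{4}$$
It is the mean occupation measure of an excursion from $F$ started with law $\nu$. Replacing $\nu$ by $\pi_\beta|_F$ gives $\pi_\beta$ off $F$. Hence $g_i^\nu=\lim e^{\beta U_i}\gamma^\nu_\beta(i)$ lies in $(0,\infty)$ for $i\notin F$.

DEFINITION 2.2. — *Leaving $\nu$ implicit, we put*
$$G_k=\sum_{i\in B_k}g_i^\nu R_i,\qquad K_k=-G_k',\qquad \kappa_k=\int_0^\infty K_k^{1/(1+\alpha)},\qquad \kappa=\kappa(\nu)=\sum_k\kappa_k.$$

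PROPOSITION 2.3. — *$K_k$ is positive and strictly decreasing. In particular $G_k$ is convex.*

*Example.* — For the Metropolis algorithm and $\nu=\pi_\infty$, we have $g^\nu_i=1/|F|$, and $\bar\Gamma_k$ is symmetric and non-negative definite. If $(u_l)$ are orthonormal eigenvectors with eigenvalues $x_l$, then (3) gives
$$G_k(s)=\frac1{|F|}\sum_{x_l>0}\langle\mathbf 1,u_l\rangle^2e^{-s/x_l}.$$

### 2.2. The main estimate

DEFINITION 2.4. — *A law carried by $F$ is reachable if it is a limit of final laws $\mu_N$ of schedules. The set of reachable laws is $\mathcal R$.*

PROPOSITION 2.5. — *Every reachable law charges every ground state, and $\pi_\infty\in\mathcal R$. If $d=d'$, then $\mathcal R=\{\pi_\infty\}$.*

THEOREM 2.6. — *Consider a sequence of schedules whose final laws tend to $\nu\in\mathcal R$, and a sequence of numbers $L\to\infty$. Put*
$$S_k(y)=\Sigma_{h_k}\Big(\frac1{h_k}\ln\frac Ly\Big),\qquad J(A)=\sum_k\int_0^AG_k(S_k(y))\,d(y^\alpha).$$

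1. *For every fixed $A$, we have $L^\alpha Q\ge J(A)-o(1)$.*

2. *Assume that $S_1(y)$ stays bounded for each $y$, and that for some $\delta>0$, eventually,*
$$S_k(y)\ge\delta y^\delta\quad\text{for all }k\text{ and }1/\delta\le y\le L,\tag{5}$$
$$\Sigma_{H_j}\Big(\frac{\alpha+\delta}{U_j}\ln L\Big)\ge L^\delta\quad\text{for all non-critical }j\notin F.\tag{6}$$
*Then $L^\alpha Q=J(L)+o(1)$.*

*Comment.* — $S_k$ is linear in the counting measure of the temperatures, so $J$ is convex in that measure. Part 1 requires no regularity of the schedules.

## 3. OPTIMAL COOLING SCHEDULES

### 3.1. Known landscape

THEOREM 3.1. — *Let $\nu\in\mathcal R$. Every sequence of schedules of length $N$ with $\mu_N\to\nu$ satisfies $\liminf N^\alpha Q\ge\kappa(\nu)^{1+\alpha}$. For one such sequence, $N^\alpha Q\to\kappa(\nu)^{1+\alpha}$. Moreover*
$$\lim_{N\to\infty}N^\alpha M(N)=\min_{\nu\in\mathcal R}\kappa(\nu)^{1+\alpha}.\tag{7}$$
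*If $d=d'$, this limit is $\kappa(\pi_\infty)^{1+\alpha}$.*

THEOREM 3.2. — *Assume that $\mu_N\to\nu\in\mathcal R$ and $N^\alpha Q\to\kappa(\nu)^{1+\alpha}$, possibly along a subsequence. Put $t_0=0$ and $t_k=(\kappa_1+\dots+\kappa_k)/\kappa$. For $t\in(t_{k-1},t_k)$, define $s(t)$ by*
$$\int_0^{s(t)}K_k^{1/(1+\alpha)}=\kappa\,(t_k-t).$$

1. *Locally uniformly on $(t_{k-1},t_k)$,*
$$\beta_{\lceil tN\rceil}=\frac1{h_k}\ln\Big(\frac N\kappa\,K_k(s(t))^{1/(1+\alpha)}\Big)+o(1).\tag{8}$$

2. *Conditionally on $X_N\notin F$, the time of the last visit to $F$ (set to $0$ if there is none), divided by $N$, tends in law to the uniform law on $[0,1]$.*

*Remarks:*

- If $G_k(s)=ge^{-\omega s}$, then (8) reads $\beta_n=h_k^{-1}\ln\big(\omega(n-Nt_{k-1})/(1+\alpha)\big)+o(1)$. This is logarithmic cooling, with a clock restarted at the beginning of the stage. If $K_k$ is not a single exponential, the stage is not of this form.
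- If zero temperature is allowed, exact minimizers exist by compactness. By continuity, theorem 3.2 applies to them along any subsequence where $\mu_N$ converges.

*Proof of theorem 3.1.* — *Lower bound.* Take $L=N$. Let $\rho_k^N$ put mass $1/N$ at each point $Ne^{-\beta_nh_k}$, so that $S_k(y)=\int_{(0,y)}x\,\rho_k^N(dx)$. Along a subsequence, $\rho_k^N\to\rho_k$ vaguely on $(0,\infty)$. Compact sets of values of $y$ correspond, for different $k$ and large $N$, to disjoint sets of steps. Hence the masses satisfy $\sum|\rho_k|\le1$.

For almost every $y$, $S_k(y)$ tends to $\int_{(0,y)}x\,\rho_k(dx)$. Theorem 2.6 with $A\to\infty$, lemma 6.3 and Hölder's inequality give
$$\liminf N^\alpha Q\ \ge\ \sum_k\kappa_k^{1+\alpha}|\rho_k|^{-\alpha}\ \ge\ \kappa^{1+\alpha}.\tag{9}$$
The last inequality is an equality only if $|\rho_k|=\kappa_k/\kappa$ for all $k$.

*Upper bound.* Fix $\xi\in(0,1)$, and $a'>d$ such that no step has its altitude in $(d,a')$. Choose $\delta_0\in(0,1)$ with $(1-\delta_0)/h_1>1/a'$. For each non-critical $j\notin F$, choose $u_j$ with
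$$\max(\alpha/U_j,\,1/a')<u_j<1/H_j.$$
Let $\rho_k$ be the sum of the extremal measure of lemma 6.3 with mass $(1-\xi)\kappa_k/\kappa$ and of $\frac{\xi}{4r}y^{-3/2}\mathbf 1_{y\ge1}dy$. Then $\sum|\rho_k|=1-\xi/2$. We build a schedule by sorting the following values.

- (a) For each $k$, the values $h_k^{-1}\ln(N/y)$, where the points $y$ lie in $(0,N^{\delta_0}]$ and their number in any subinterval $I$ is within $1$ of $N\rho_k(I)$.
- (b) For each non-critical $j\notin F$, $\lceil N/\ln N\rceil$ copies of $u_j\ln N$.
- (c) A schedule of length $o(N)$, with values at most $(\ln N)/a'$ and final law $\nu+o(1)$. It is obtained by running slowly through a sequence which shows that $\nu$ is reachable.
- (d) As many copies of the value $N$ as are needed to reach length $N$.

The values in (a), (b) and (d) exceed $u\ln N$ for some $u>1/a'$. So (c) comes first, and $\sum e^{-\beta_na'}\to0$ over the later steps. Lemma 4.4, applied to (c), and lemma 4.5 give $\mu_N\to\nu$.

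We have $S_k(y)\le y$, and (b) gives (6). Counting the points of (a) in $[y/2,y)$ bounds $S_k(y)$ below by a multiple of $\sqrt y$ for $2\le y\le N^{\delta_0}$. As $S_k$ is non-decreasing, (5) follows. Theorem 2.6, with domination supplied by (5), yields
$$\limsup N^\alpha Q\le(1-\xi)^{-\alpha}\kappa^{1+\alpha}.$$
Letting $\xi\to0$ slowly gives the required sequence.

Finally, take schedules with $Q\le M(N)+N^{-\alpha-1}$. Every limit point of their final laws is in $\mathcal R$. The two bounds prove (7), and show that the minimum is attained. ∎

*Remark.* — If $d=d'$, the schedules just built serve for every $\mu_0$ of full support. Since $Q$ is linear in $\mu_0$, the limit is then the same for the worst-case criterion $\inf\max_iP_i(X_N\notin F)$.

*Proof of theorem 3.2, part 1.* — Equality holds in (9) for every vague limit. By lemma 6.3, $\rho_k^N$ tends to the image of $ds/y_k(s)$ under
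$$y_k(s)=\kappa K_k(s)^{-1/(1+\alpha)}.\tag{10}$$
The limit masses add up to one. So the proportion of steps with $Ne^{-\beta_nh_k}>y_k(s)$ tends to $t_k-\int_0^s dx/y_k(x)$. The function $y_k$ is continuous and strictly increasing, and the schedule is monotone. Inverting gives (8), locally uniformly. Part 2 is proved in section 5.3. ∎

### 3.2. The cost of equidistribution

Consider a path of $k+5$ states with energies
$$1,\ 2,\ 0,\ 2,\ 0,\ 1,\ 2,\ \dots,\ k.$$
Use the Metropolis algorithm with $q=1/2$ between neighbours and $\mu_0$ uniform. Call $f$ the left ground state. Here $\alpha=d=1$ and $d'=2$, and only the first state is critical. We find $G_1(s)=\nu(f)e^{-s/4}$, hence $\kappa(\nu)^2=16\,\nu(f)$. The best failure probability compatible with equidistribution is therefore equivalent to $8/N$.

Now take $\beta_n=\ln(n+n_0)$, which satisfies Hajek's condition [11]. The first ground state visited is $f$ with probability $3.5/(k+5)$. The probability of ever passing from one ground state to the other is at most $\sum_n(n+n_0)^{-2}$. Letting $n_0\to\infty$ gives a reachable law with $\nu(f)=3.5/(k+5)$.

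Thus $\lim NM(N)\le56/(k+5)$. Every asymptotically optimal sequence satisfies $\limsup\mu_N(f)\le3.5/(k+5)$, although $f$ is one of only two ground states.

### 3.3. Unknown unit of energy

Changing the unit of energy multiplies every $\beta_n$ by some $\theta$. Let $Q(\theta)$ be the failure probability of $(\theta\beta_n)$. Let $\ell=\ell_N\to\infty$ with $\ell=N^{o(1)}$, and put
$$\bar Q=\sup_{1\le\theta\le e^\ell}Q(\theta),\qquad L=\frac N{\ell\ln N},\qquad c_*=\sum_{i\text{ critical}}g_i^{\pi_\infty}E\sigma_i^\alpha .$$

THEOREM 3.3. —

1. *Every sequence of schedules of length $N$ satisfies $\liminf L^\alpha\bar Q\ge c_*$, even if it is designed with knowledge of the family.*

2. *The geometric schedule*
$$\beta_n=\ln N\cdot\exp\Big(-\ell-\sqrt\ell+(\ell+2\sqrt\ell)\frac nN\Big),$$
*which does not depend on the family, satisfies $L^\alpha Q(\theta)\to c_*$ uniformly on $[1,e^\ell]$.*

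3. *If $L^\alpha\bar Q\to c_*$, then $\ln\beta_{\lceil tN\rceil}=\ln\ln N-(1-t)\ell+o(\ell)$ for every $t\in(0,1)$.*

*Proof.* — We take $\nu=\pi_\infty$, so that $c_*=\sum_k\int_0^\infty G_k(y)\,d(y^\alpha)$.

*Part 2.* Take any sequence $\theta\in[1,e^\ell]$. For fixed $0<u<u'$, there are $N^{1-o(1)}$ steps with $\theta\beta_n\in[u\ln N,u'\ln N]$. With $u'<1/d'$, lemma 4.5 gives $\mu_N\to\pi_\infty$. With $\alpha/U_j<u<u'<1/H_j$, we get (6). Comparing the sum with an integral gives
$$S_k(y)\sim\frac N\ell\int_{\ln(L/y)}^\infty e^{-z}\frac{dz}z\sim y\,\frac{\ln N}{\ln(L/y)},$$
uniformly for $y\le\sqrt L$ bounded away from $0$. Hence (5) holds and $S_k(y)\to y$. Theorem 2.6 and dominated convergence conclude.

*Parts 1 and 3.* We may assume that $\bar Q\to0$. Put $v_n=\ln((\ln N)/\beta_n)$ and fix $0\le t<t'\le1$. Let $N'$ be the number of $v_n$ in $[t\ell-\sqrt\ell,\,t'\ell+\sqrt\ell]$. Along a subsequence, $N'/N\to x(t'-t)$ for some $x\ge0$. We claim that
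$$\liminf L^\alpha\bar Q\ge c_*x^{-\alpha}.\tag{11}$$

Let $\ln\theta$ be uniform on $I=[t\ell,\,t'\ell-\ln(d'/d)]$, and fix $y$. For the schedule $(\theta\beta_n)$, step $n$ contributes $e^{-z}\mathbf 1_{z>\ln(L/y)}$ to $S_k(y)$, where $z=\theta\beta_nh_k$. For large $N$, a step not counted in $N'$ has either $z<\ln(L/y)$ or $z\ge2\ln N$. Since $d\ln\theta=dz/z$, the mean of $S_k(y)$ is at most
$$\frac{N'}{|I|}\,\frac y{L\ln(L/y)}+\frac1N=xy+o(1).$$
The $G_k$ are convex and decreasing. By Jensen's inequality, the mean of $J(A)$ is at least $\sum_k\int_0^AG_k(xy)\,d(y^\alpha)-o(1)$.

Choose $\theta=\theta_N$, with $\ln\theta\in I$, at which $J(A)$ is at least its mean. As $\theta d'/d\le e^\ell$, we have $Q(\theta d'/d)\to0$. By lemma 4.4, $\sum_{\theta\beta_n>b}e^{-\theta\beta_nd'}\to\infty$ for every $b$. By lemma 4.5, the final law of $(\theta\beta_n)$ tends to $\pi_\infty$. Theorem 2.6 with $A\to\infty$ now proves (11).

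For $t=0$ and $t'=1$ we have $x\le1$, which gives part 1. Under the hypothesis of part 3, (11) forces $x\ge1$ for all $t<t'$. The empirical law of the $v_n/\ell$ then tends to the uniform law on $[0,1]$. Part 3 follows by monotonicity. ∎

## 4. BEHAVIOUR OF ANNEALING BETWEEN VISITS TO THE GROUND STATES

### 4.1. Return to the ground states

By lemma 6.2, $\Gamma_\beta(i,i)\asymp e^{\beta H_i}$. An excursion from $i$ visits $j$ on average $\pi_\beta(j)/\pi_\beta(i)$ times. The Markov property and Wald's identity therefore give
$$\Gamma_\beta(i,j)\le\min\Big(\Gamma_\beta(j,j),\ \frac{\pi_\beta(j)}{\pi_\beta(i)}\Gamma_\beta(i,i)\Big).\tag{12}$$

Let the functions $\beta\mapsto\phi_\beta(j)$ be in $\mathcal E$, and constant for $j$ in a set $B$. Let $\beta_1\ge b$ and $\zeta=N\wedge\tau_B$. Telescoping gives
$$\Big|E_i\phi_{\beta_N}(X_\zeta)-\phi_b(i)-E_i\sum_{n=1}^{\zeta}(p_{\beta_n}\phi_{\beta_n}-\phi_{\beta_n})(X_{n-1})\Big|\le\sum_{j\notin B}P_i(\tau_j<\zeta)\int_b^\infty|\partial_\beta\phi_\beta(j)|\,d\beta.\tag{13}$$
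Indeed the quantity on the left is $\big|E_i\sum_{n\le\zeta}(\phi_{\beta_n}-\phi_{\beta_{n-1}})(X_{n-1})\big|$, with $\beta_0$ read as $b$.

LEMMA 4.1. — *Let $h\ge0$ and assume $\max_jE_j^\beta\tau_B=O(e^{\beta h})$. Then, for every schedule,*
$$P_i(\tau_B>N)\le C\exp\Big(-c\sum_{n\le N}e^{-\beta_nh}\Big).$$

*Proof.* — Apply (13) to the bounded function $\phi_\beta(j)=e^{-\beta h}E_j^\beta\tau_B$. We get $E_i\sum_{n\le\zeta}e^{-\beta_nh}\le C_0$ for every schedule. So a block of steps with $\sum e^{-\beta_nh}\in[2C_0,2C_0+1]$ is survived with probability at most $1/2$. Cut the schedule into such blocks. ∎

LEMMA 4.2. — *Put $\lambda_j=U_j+H_j$. If $\beta_1\ge b$ and $i,j\notin F$, then $P_i(\tau_j\le N\wedge\tau)\le Ce^{-b(\lambda_j-\lambda_i)}$.*

*Proof.* — Let $D_\lambda=\{j\notin F:\lambda_j\ge\lambda\}$ and $m(\lambda)=P_i(\tau_{D_\lambda}\le N\wedge\tau)$. We prove $m(\lambda)\le Ce^{-b(\lambda-\lambda_i)}$ by induction over the values $\lambda_j$. This is trivial for $\lambda\le\lambda_i$.

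For $\lambda>\lambda_i$, put $\phi_\beta(l)=P_l^\beta(\tau_{D_\lambda}<\tau)$. By (12), for $l\notin F\cup D_\lambda$,
$$\phi_\beta(l)\le\sum_{j\in D_\lambda}\frac{\Gamma_\beta(l,j)}{\Gamma_\beta(j,j)}=O(e^{-\beta(\lambda-\lambda_l)}).$$
Then (13), with $B=F\cup D_\lambda$, gives
$$m(\lambda)\le Ce^{-b(\lambda-\lambda_i)}+C\sum_{l:\,\lambda_l<\lambda}m(\lambda_l)e^{-b(\lambda-\lambda_l)},$$
which closes the induction. ∎

PROPOSITION 4.3. — *Let $\beta_1\ge b$, and put $\chi_j=\exp\big(-bU_j-c\sum_{n\le N}e^{-\beta_nH_j}\big)$ for a small enough $c$. Then, for $i\notin F$,*
$$e^{-bU_i}P_i(\tau>N)\le C\chi_i+Ce^{-\eta b}\sum_{j\notin F}\chi_j.$$

*Proof.* — On $\{\tau>N\}$, let $j$ be a visited state of greatest depth. The chain avoids $B=F\cup\{l:H_l>H_j\}$. The mean hitting time of $B$ is at most $\sum_{l\notin B}\Gamma_\beta(l,l)=O(e^{\beta H_j})$, so lemma 4.1 applies with $h=H_j$. If $H_j=H_i$, this gives the first term.

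If $H_j>H_i$, multiply the bound of lemma 4.1 raised to the power $\epsilon$ by the bound of lemma 4.2 raised to the power $1-\epsilon$. For small $\epsilon$ we have $U_i+(1-\epsilon)(\lambda_j-\lambda_i)\ge U_j+\eta$, because the left side tends to $U_j+H_j-H_i$. This gives the second term. ∎

*Proof of proposition 2.1.* — Put $h=H_i$. If $h=d$, then (12) gives $E_i^\beta\tau=O(e^{\beta h})$. If $i\in B_k$, then (12) and (1) give the same bound, and also $\Gamma_\beta(i,j)=o(e^{\beta h})$ for $j\notin B_k$. So $e^{-\beta h}\tau$ is tight, and $\bar\Gamma_k$ exists.

For $z>0$, let $\phi_\beta(j)=E_j^\beta(1+ze^{-\beta h})^{-\tau}$. This bounded element of $\mathcal E$ converges as $\beta\to\infty$. Hence $e^{-\beta h}\tau$ converges in law, and $\phi_\beta(i)\to Ee^{-z\sigma_i}$. Passing to the limit in $1-\phi_\beta=ze^{-\beta h}\Gamma_\beta\phi_\beta$ gives (3).

By Cramer's rule, $\phi_\beta(i)$ is a quotient of finite sums of terms $e^{a\beta}$ times a polynomial in $z$. Its limit is therefore rational in $z$. By partial fractions, $R_i$ has the announced form. The number of visits to $i$ before $\tau$ is geometric with mean $\Gamma_\beta(i,i)\asymp e^{\beta h}$. So $R_i(s)\ge e^{-Cs}$, which gives $R_i>0$ and $R_i(0)=1$.

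For (2), prolong the schedule by the constant $\beta_N$ and put $Z_n=\prod_{l\le n}(1+ze^{-\beta_lh})^{-1}$. Off $F$ we have $p_\beta\phi_\beta=(1+ze^{-\beta h})\phi_\beta$. So at step $n$ the expectation of $Z_{n\wedge\tau}\phi_{\beta_n}(X_{n\wedge\tau})$ changes by at most $\max_j|\phi_{\beta_n}(j)-\phi_{\beta_{n-1}}(j)|$, with $\beta_0$ read as $\beta_1$. Hence
$$|E_iZ_\tau-\phi_{\beta_1}(i)|\le\sum_j\int_{\beta_1}^\infty|\partial_\beta\phi_\beta(j)|\,d\beta\to0.$$
Thus $\sum_{n\le\tau}e^{-\beta_nh}$ tends in law to $\sigma_i$ along any sequence of schedules with $\beta_1\to\infty$. The limit has no atom, so the distribution functions converge uniformly. This is (2). ∎

### 4.2. The law on the ground states

LEMMA 4.4. — *We have $\mu_m\ge c\,\pi_b$ whenever $m\le n(b)$. In particular $\mu_m(f)\ge c$ for all $m$ and all $f\in F$. If $Q\to0$ along a sequence of schedules, then $\Sigma_d(b)\to\infty$ for every $b$.*

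*Proof.* — Let $v(b)=\sum_i\int_0^b(\partial_\beta\ln\pi_\beta(i))^+d\beta$. It is bounded, because each $\pi_\beta(i)$ is eventually monotone and at most $1$. The measure $e^{-v(b)}\pi_b$ is non-increasing in $b$ and invariant under $p_b$. By induction, $\mu_m\ge ce^{-v(\beta_m)}\pi_{\beta_m}$, where $\beta_0=0$. This gives the first two claims.

Suppose that $\Sigma_d(b)\le s$ along a subsequence. This remains true when $b$ increases. Take $i$ of depth $d$ and $b$ large. Then (2) gives $Q\ge c\,\pi_b(i)R_i(s)/2$, so $Q$ does not tend to $0$. ∎

LEMMA 4.5. — *Let $a'>a\ge d$, with no step of altitude in $(a,a')$. Consider a sequence of schedules and times $m\le N$ such that*
$$\sum_{n\le m,\ \beta_n>b}e^{-\beta_na}\to\infty\ \text{ for every }b,\qquad\sum_{n>m}e^{-\beta_na'}\to0.$$
*Then $\max_{n\ge m}\|\mu_n-\mu_m\|\to0$. If $a\ge d'$, then also $\mu_m\to\pi_\infty$.*

*Proof.* — Choose $m_0<m_1<m$ such that $\beta_{m_0+1}\to\infty$ and the sums of $e^{-\beta_na}$ over $(m_0,m_1]$ and $(m_1,m]$ tend to infinity. If they do so slowly enough, then also $\sum_{n>m_0}e^{-\beta_na'}\to0$.

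Call a step *low* if its altitude is at most $a$. Let $W$ be the set of states accessible from a given state by low steps. The stationary flux out of $W$ is $O(e^{-\beta a'})$, and it equals the flux into $W$. So no low step enters $W$. It follows that accessibility by low steps is an equivalence relation.

Let $W$ be a class meeting $F$, and put $\pi_\beta^W=\pi_\beta(\cdot\mid W)$. One step of $p_\beta$, killed on leaving $W$, changes $\pi^W_\beta$ by $O(e^{-\beta a'})$. The variation of $\beta\mapsto\pi_\beta^W$ beyond $\beta_{m_0+1}$ tends to $0$. So a chain started with law $\pi_\infty^W$ at any time $\ge m_0$ stays in $W$ until $N$ with probability $1-o(1)$, and its law remains $\pi_\infty^W+o(1)$. In particular a chain started in $W\cap F$ stays in $W$ with probability $1-o(1)$.

Next we couple two independent copies. The product family is irreducible for large $\beta$, which suffices here, and its altitudes are sums of altitudes. Let $B$ be the union of the diagonal and the complement of $W^2$. Fix $f\in W\cap F$. From $(i,j)\in W^2$, we reach $B$ as follows, stopping if we leave $W^2$.

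- Bring the first coordinate to $f$ by low steps. Meanwhile the second follows steps of $p_\infty$, which do not raise $U$.
- Bring the second to $f$ by low steps. Meanwhile the first follows $p_\infty$ in the class of $f$, which is recurrent because $\pi_\infty(f)>0$.
- Bring them together by steps of $p_\infty$, using aperiodicity.

All these altitudes are at most $a+U_j$. By lemma 6.2, the mean hitting time of $B$ is $O(e^{\beta a})$. By lemma 4.1, two copies started in $W\cap F$ at a time in $[m_0,m_1]$ meet by time $m$ with probability $1-o(1)$. Each of them therefore has law $\pi_\infty^W+o(1)$ at all times $n\ge m$.

By lemma 4.1 again, $X$ visits $F$ during $[m_0,m_1]$ with probability $1-o(1)$. So the laws $\mu_n$, $n\ge m$, are all within $o(1)$ of the same mixture of the $\pi_\infty^W$. If $a\ge d'$, only one class meets $F$. ∎

COROLLARY 4.6. — *Assume that $\mu_N\to\nu\in\mathcal R$ and that $\sum_{n>m}e^{-\beta_nd}$ stays bounded. Then $\mu_n(f)/\nu(f)\to1$ uniformly in $n\ge m$ and $f\in F$.*

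*Proof.* — By lemma 4.4, $\nu(f)>0$ and $\Sigma_d(b)\to\infty$ for each $b$. Hence $\beta_m\to\infty$, and lemma 4.5 applies with $a=d$. ∎

*Proof of proposition 2.5.* — Positivity comes from lemma 4.4. Long runs at a large constant $\beta$ show that $\pi_\infty\in\mathcal R$. If $d=d'$, apply lemmas 4.4 and 4.5 with $m=N$. ∎

## 5. PROOF OF THE MAIN ESTIMATE

### 5.1. An exact formula

Put $w_n(i)=P(X_n,\dots,X_N\notin F\mid X_n=i)$. Decomposing according to the last visit to $F$,
$$Q=\mu_0w_0+\sum_{n=1}^N\sum_{f\in F}\mu_{n-1}(f)\,(p_{\beta_n}w_n)(f).\tag{14}$$
Put $e_n=\nu p_{\beta_n}w_n$. By lemma 4.4, the $n$-th term of (14) lies between $ce_n$ and $Ce_n$.

A *cut* is a pair $(m,b)$ with $\beta_m\le b\le\beta_{m+1}$, where $\beta_0=0$ and $\beta_{N+1}=\infty$.

LEMMA 5.1. — *For two cuts with $m\le m'$ and $b\le b'$,*
$$\sum_{m<n\le m'}e_n=\gamma_{b'}w_{m'}-\gamma_bw_m+\int_b^{b'}(-\partial_\beta\gamma_\beta)\,w_{n(\beta)}\,d\beta.\tag{15}$$
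*The cut $(N,\infty)$ is allowed, with $\gamma_\infty=0$.*

*Proof.* — Off $F$ we have $w_{n-1}=p_{\beta_n}w_n$. So (4) gives $e_n=\gamma_{\beta_n}(w_n-w_{n-1})$. Sum by parts. ∎

LEMMA 5.2. — *Consider cuts with $b\to\infty$, such that $s=\sum_{n>m}e^{-\beta_nh_k}$ stays bounded away from $0$. Then $e^{\alpha h_kb}\gamma_bw_m=G_k(s)+o(1)$.*

*Proof.* — By (2), the states of $B_k$ contribute $G_k(s)+o(1)$. For the others, apply proposition 4.3 to the steps after $m$. If $H_j<h_k$, then $\sum_{n>m}e^{-\beta_nH_j}\ge se^{b(h_k-H_j)}$. Together with (1), this gives $\chi_j=o(e^{-\alpha h_kb})$ for $j\notin B_k$. For $j\in B_k$ we have $\chi_j\le e^{-\alpha h_kb}$, and these terms carry the factor $e^{-\eta b}$. ∎

*Proof of proposition 2.3.* — Put $u_n(i)=P_i^b(\tau>n)$. By (4), $\gamma_bu_n-\gamma_bu_{n+1}=\nu p_bu_n$, which is non-increasing in $n$. So $n\mapsto\gamma_bu_n$ is convex. Lemma 5.2, applied to constant schedules, shows that $G_k$ is convex. Thus $K_k$ is non-increasing. It is also analytic, not identically zero, and tends to $0$. The claim follows. ∎

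### 5.2. Proof of theorem 2.6

For $i\notin F$ we have $-\partial_\beta\gamma_\beta(i)\sim U_ig_i^\nu e^{-\beta U_i}$. In particular all terms of the integrand in (15) are non-negative beyond a fixed $b_*$. In the variable $y=Le^{-\beta h_k}$, (2) gives, uniformly for $y\le A$,
$$L^\alpha\sum_{i\in B_k}(-\partial_\beta\gamma_\beta(i))\,w_{n(\beta)}(i)\,|d\beta|=\big(G_k(S_k(y))+o(1)\big)\,d(y^\alpha).\tag{16}$$
Put $b_A=h_1^{-1}\ln(L/A)$. For every $k$, the condition $y\le A$ implies $\beta\ge b_A$.

*Part 1.* As $J(A)$ is bounded, we may assume that $L^\alpha Q\le C_1$. We need a cut with a small boundary term. By (15), (14) and lemma 4.4,
$$\int_{b_*}^\infty\gamma_\beta w_{n(\beta)}\,d\beta\le C\sum_ne_n+C\gamma_{b_*}w_{n(b_*)}\le CQ.$$
Fix $\Delta\ge1$ and $s_0\ge2$. There is $b_0\in[b_A-\Delta,b_A]$ with $L^\alpha\gamma_{b_0}w_{n(b_0)}\le CC_1/\Delta$.

Let $m$ be the least integer $\ge n(b_0)$ with $\sum_{n>m}e^{-\beta_nh_1}\le s_0$, and put $b=\max(b_0,\beta_m)$. This is a cut, and corollary 4.6 applies because $h_1\le d$. So (14) and (15) give
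$$(1+o(1))\,Q\ge\int_b^\infty(-\partial_\beta\gamma_\beta)w_{n(\beta)}\,d\beta-\gamma_bw_m.\tag{17}$$

If $m=n(b_0)$, then $b=b_0\le b_A$. In this case (16) yields $L^\alpha Q\ge J(A)-CC_1/\Delta-o(1)$.

If $m>n(b_0)$, then $b=\beta_m$, and $\Sigma_{h_k}(\beta)>s_0$ for all $k$ and all $\beta<b$. The part of $J(A)$ omitted by (17) is then at most $A^\alpha\sum_kG_k(s_0)$. Also $\sum_{n>m}e^{-\beta_nh_1}\ge s_0-1$, so lemma 5.2 gives
$$L^\alpha\gamma_bw_m\le A^\alpha e^{\alpha h_1\Delta}G_1(s_0-1)+o(1).$$
Letting $s_0\to\infty$ and then $\Delta\to\infty$ proves part 1.

*Part 2.* Below, $\epsilon(A)$ denotes quantities which depend on $A$, not on the index of the sequence, and tend to $0$ as $A\to\infty$. By (5), $0\le J(L)-J(A)\le\epsilon(A)$. In view of part 1, only the upper bound remains.

Apply proposition 4.3 at the cut $(n(\beta),\beta)$, so that $\chi_j(\beta)=\exp(-\beta U_j-c\Sigma_{H_j}(\beta))$. For non-critical $j$, splitting the integral at the point given in (6) yields
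$$L^\alpha\int_0^\infty\chi_j\le\big(L^\alpha e^{-cL^\delta}+L^{-\delta}\big)/U_j\to0.$$
For $j\in B_k$, (5) bounds $L^\alpha\chi_j\,|d\beta|$ by the fixed finite measure
$$h_k^{-1}y^{\alpha-1}\exp(-c\delta y^\delta\mathbf 1_{y\ge1/\delta})\,dy.$$
By dominated convergence, $L^\alpha\int e^{-\eta\beta}\chi_j\to0$. Therefore
$$L^\alpha\int|\partial_\beta\gamma_\beta(i)|\,w_{n(\beta)}(i)\,d\beta\le\epsilon(A)+o(1).\tag{18}$$
Here the integral is over all $\beta\ge0$ if $i$ is not critical, and over the range $y>A$ if $i$ is critical.

Take $m=n(b_A)$, with $A\ge1/\delta$. By (15), (18), lemma 5.2 and (5),
$$L^\alpha\sum_{n\le m}e_n\le A^\alpha G_1(\delta A^\delta)+\epsilon(A)+o(1)=\epsilon(A)+o(1).$$
By (15), (16) and (18),
$$L^\alpha\sum_{n>m}e_n\le J(A)+\epsilon(A)+o(1).$$
As $S_1(A)$ is bounded, corollary 4.6 shows that the terms $n>m$ of (14) are $(1+o(1))e_n$.

Finally, (5) or (6), applied to a state of depth $d$, gives $\Sigma_d(0)\ge\min(1,\delta)L^\delta$. So $L^\alpha\mu_0w_0\to0$ by lemma 4.1. Altogether $L^\alpha Q\le J(A)+\epsilon(A)+o(1)$, and we let $A\to\infty$. ∎

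### 5.3. Proof of theorem 3.2, part 2

Take $t<t'$ in $(t_{k-1},t_k)$, and put $m=\lceil tN\rceil$ and $m'=\lceil t'N\rceil$. The proof of part 1 gives $S_k(y_k(s))\to s$. So the sums of $e^{-\beta_nh_k}$ after $m$ and after $m'$ tend to $s(t)$ and $s(t')$.

By corollary 4.6, the probability of failing with a last visit to $F$ in $[m,m')$ is $(1+o(1))\sum_{m<n\le m'}e_n$. Apply (15) between the cuts $(m,\beta_m)$ and $(m',\beta_{m'})$, keeping only $B_k$ in the integral. By lemma 5.2 and (16),
$$\liminf N^\alpha\sum_{m<n\le m'}e_n\ \ge\ -\big[G_ky_k^\alpha\big]_{s(t')}^{s(t)}+\int_{s(t')}^{s(t)}G_k\,d(y_k^\alpha)=\int_{s(t')}^{s(t)}K_ky_k^\alpha\,ds.$$
By (10), the last integral equals $\kappa^{1+\alpha}(t'-t)$. Since $N^\alpha Q\to\kappa^{1+\alpha}$, every limit of the conditional law dominates Lebesgue measure on $[0,1]$, and hence equals it. ∎

## CONCLUSION

On a fixed finite landscape, the choice of a monotone schedule reduces asymptotically to a convex problem, once the limit law on the ground states is given. Logarithmic stages are optimal when the landscape is known and the critical traps of each depth relax at a single rate. Geometric cooling is optimal when the unit of energy ranges over a large interval.

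Two points are left open. We do not describe what an exact minimizer does during the $o(N)$ steps outside the stages. When $d'>d$, we have no closed form for $\mathcal R$, which depends on the initial law and on the dynamics at high temperature.

## 6. APPENDIX

### 6.1. Lemmas at constant temperature

LEMMA 6.1. — *The class $\mathcal E$ is an algebra, stable under differentiation and under division by elements without zeros. It contains the invariant probabilities, hitting probabilities, mean occupation times and discounted expectations used above. Its elements are eventually monotone, and each non-zero element is equivalent to some $xe^{a\beta}$ with $x\neq0$.*

*Let $\phi\in\mathcal E$ be $O(e^{-a\beta})$ with $a\ge0$. Then $g=\lim e^{a\beta}\phi$ exists and $e^{a\beta}\phi'\to-ag$. Moreover $\int_b^\infty|\phi'|$ is $O(e^{-ab})$ and tends to $0$.*

*Proof.* — Stability is clear, and the probabilistic quantities are given by Cramer's rule. Keeping the leading exponentials gives the equivalent. Applied to $\phi'$, it gives eventual monotonicity, and hence the existence of $g$ and the statements on $\int_b^\infty|\phi'|$. Finally $(e^{a\beta}\phi)'$ is an integrable element of $\mathcal E$, so it tends to $0$. ∎

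LEMMA 6.2. — *For an irreducible family with entries in $\mathcal E$, and $i\notin B$, the mean number of visits to $i$ before $\tau_B$ under $P_i^\beta$ is $\asymp e^{\beta(a(i,B)-U_i)}$.*

*Proof.* — This mean is $1/P_i^\beta(\tau_B<\tau_i^+)$. An excursion from $i$ uses the step $(j,l)$ on average $\pi_\beta(j)p_\beta(j,l)/\pi_\beta(i)$ times. To reach $B$ it must use a step of altitude at least $a(i,B)$. Hence $\pi_\beta(i)P_i^\beta(\tau_B<\tau_i^+)\le Ce^{-\beta a(i,B)}$.

For the converse we use the commute time identity, valid for every finite irreducible chain [1, chapter 2]: for $j\ne l$,
$$E_j\tau_l+E_l\tau_j=\frac1{\pi(j)P_j(\tau_l<\tau_j^+)}\le\frac1{\pi(j)p(j,l)}.$$
The left side satisfies the triangle inequality. Summing along an optimal path bounds the commute time between $i$ and some point of $B$ by $Ce^{\beta a(i,B)}$. The identity then gives the reverse bound. ∎

### 6.2. A variational lemma

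LEMMA 6.3. — *Let $\rho$ be a measure of finite mass $t$ on $(0,\infty)$, and put $S(y)=\int_{(0,y)}x\,\rho(dx)$. Then*
$$\int_0^\infty G_k(S(y))\,d(y^\alpha)\ge\kappa_k^{1+\alpha}t^{-\alpha}.$$
*For $t>0$, equality holds exactly when $\rho$ is the image of $ds/y(s)$ under $y(s)=(\kappa_k/t)K_k(s)^{-1/(1+\alpha)}$.*

*Proof.* — If $S$ is bounded, the integral is infinite. Otherwise put $y(s)=\sup\{y:S(y)\le s\}$. This map sends Lebesgue measure to $y\,\rho(dy)$, so $\int ds/y(s)=t$. By Fubini's theorem the integral equals $\int K_ky^\alpha\,ds$. Hölder's inequality gives
$$\kappa_k\le\Big(\int K_ky^\alpha\,ds\Big)^{1/(1+\alpha)}\Big(\int\frac{ds}y\Big)^{\alpha/(1+\alpha)},$$
with equality exactly when $K_ky^{1+\alpha}$ is almost everywhere constant. ∎
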